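# THE MINIMAX REGRET OF TOLERANCE BAND REBALANCING

Claude

*Autonomous unpublished manuscript*

A tolerance band rule holds its stocks until some weight has drifted a prescribed distance from a target portfolio, and then trades back to the target. We show that no long-only sequential portfolio matches the growth rate of the best such rule on every price sequence, and we determine the order of the unavoidable loss. Let $\sigma$ bound the daily change in the logarithm of any price ratio, and let $c\ge0$ be the proportional transaction cost. Suppose that $\sigma$ and $c$ are small, and that the width of the band and its distance from the boundary of the simplex are bounded below. Then the minimax loss of growth rate is of order $\sigma^{3/2}(\sigma+c)$ for two stocks, and of order $\sigma(\sigma+c)$ for any fixed number of three or more stocks. The lower bounds hold even if the target is known and the tolerance is confined to an arbitrarily short interval. Explicit portfolios attain the upper bounds without knowing the target, the tolerance, or the horizon.

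KEY WORDS: universal portfolio, threshold rebalancing, transaction costs, minimax regret.

## 1. INTRODUCTION

An investor who pays for trading must decide when to rebalance. A standard answer is to wait until the portfolio leaves a band around its target. We ask whether the band can be chosen online as well as it can be chosen in hindsight. Cover (1991) and Cover and Ordentlich (1996) showed that this is possible for the weights of a constant rebalanced portfolio, and Blum and Kalai (1999) extended their result to proportional costs.

The market has $m\ge2$ stocks with price relative vectors $\boldsymbol x[t]\in(0,\infty)^m$ and log prices $z_j[t]=\sum_{s\le t}\ln x_j[s]$. Write $\operatorname{osc}(\boldsymbol v)=\max_jv_j-\min_jv_j$. A sequence is *$\sigma$-bounded* if $\operatorname{osc}(\ln\boldsymbol x[t])\le\sigma$ for all $t$. Selling one dollar of a stock buys $e^{-c}$ dollars of another.

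A *sequential portfolio* divides one dollar among the stocks and never sells short. At the close of day $t$ it may make any trades that depend on $\boldsymbol x^t=(\boldsymbol x[1],\dots,\boldsymbol x[t])$. Its wealth after day $n$ is $\hat W(\boldsymbol x^n)$. A collection of separately managed accounts is again a sequential portfolio.

The *band rule* $(\boldsymbol b,l)$ starts at the target $\boldsymbol b$. It trades back to $\boldsymbol b$ at every close at which its weights $\boldsymbol w$ satisfy $\max_j|w_j-b_j|\ge l$, and it does not trade otherwise. With $W(\boldsymbol x^n\mid\boldsymbol b,l)$ denoting its wealth, the regret is

$$R(\boldsymbol x^n\mid\boldsymbol b,l)=\ln\frac{W(\boldsymbol x^n\mid\boldsymbol b,l)}{\hat W(\boldsymbol x^n)}.$$

Band rules are semiconstant rebalanced portfolios, a notion discussed by Helmbold et al. (1998) and Blum and Kalai (1999). Kozat and Singer (2011) compete with every schedule of $k$ rebalancings to a known target, with regret of order $k\ln(n/k)$. They also use band rules as empirical benchmarks, under the name "no-trade-1". Their guarantee is too weak for these benchmarks. If the log price ratio of two stocks is a random walk with steps $\pm\sigma$, a band rule rebalances about $n\sigma^2$ times, up to a constant factor, so the guarantee is of order $\sigma^2\ln(1/\sigma)$ per day. Yet rebalancing the pair daily to equal weights gains only about $\sigma^2/8$ per day over its geometric mean. General switching bounds, such as that of Zhang et al. (2026), likewise charge a logarithm for each switch.

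For a known target, band rules have a single parameter, so one might expect logarithmic regret. We prove that the regret is linear in $n$, and we find the order of its slope. Without costs, the slope is of order $\sigma^{5/2}$ for two stocks, which is small compared with the gain from rebalancing. For three or more stocks it is of order $\sigma^2$, the same order as that gain.

The closest earlier result is that of Iyengar (2005), who constructs a universal portfolio for two stocks against interval policies. Those policies trade only as far as the nearest end of the interval, as in Davis and Norman (1990). Rules that return to a target arise under fixed costs in Morton and Pliska (1995). Tunc, Donmez, and Kozat (2012) optimize them in i.i.d. markets under the name threshold rebalanced portfolios. Tunc and Kozat (2012) refer to a universal algorithm for threshold rebalanced portfolios on individual sequences. Our lower bounds show that none exists when the rules return to the target.

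We borrow several tools. Defeating a learner of thresholds by bisection goes back to Littlestone (1988), and Gupta and Roughgarden (2017) use a related nested-interval construction for online parameter tuning. We use shadow prices as in Jouini and Kallal (1995), and we exploit the spread to accelerate a martingale as in Kusuoka (1995). Lemma 3.2 is in the spirit of functionally generated portfolios (Fernholz 2002). The portfolio for three or more stocks uses the projection update of Herbster and Warmuth (2001). The main new steps are the comparison of rebalancing counts in Lemma 3.1 and the markets constructed in Section 4.

## 2. BAND REBALANCED PORTFOLIOS

For $\beta>0$, let

$$\mathcal P_\beta=\{(\boldsymbol b,l):\ l\ge\beta,\ \ b_j-l\ge\beta\ \text{ for all }j\}.$$

THEOREM 2.1. *Let $m=2$ and $\beta>0$. There are positive constants $\sigma_0,\mu,C$, depending only on $\beta$, such that the following hold for $0<\sigma\le\sigma_0$ and $0\le c\le\sigma_0$.*

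*(a) There is a sequential portfolio such that, for all $n$, all $\sigma$-bounded $\boldsymbol x^n$, and all $(\boldsymbol b,l)\in\mathcal P_\beta$,*

$$R(\boldsymbol x^n\mid\boldsymbol b,l)\le Cn\sigma^{3/2}(\sigma+c)+C\ln(1/\sigma).$$

*(b) Let $\{\boldsymbol b\}\times[l_1,l_2]\subset\mathcal P_\beta$ with $l_1<l_2$. For every sequential portfolio and every $n$, there are a $\sigma$-bounded $\boldsymbol x^n$ and an $l\in[l_1,l_2]$ with*

$$R(\boldsymbol x^n\mid\boldsymbol b,l)\ge\mu n\sigma^{3/2}(\sigma+c)-1.$$

*There are also an infinite $\sigma$-bounded sequence and a single $l\in[l_1,l_2]$ with $\liminf_nR(\boldsymbol x^n\mid\boldsymbol b,l)/n\ge\mu\sigma^{3/2}(\sigma+c)$.*

The exponent comes from overshoot. A rule rebalances at a price up to $\sigma$ beyond its band, so two almost identical rules can be driven apart by order $\sigma$ per rebalancing. After $j$ rebalancings, the chance that the price triggers one rule and turns back before triggering the other is of order $j\sigma$. Hindsight therefore gains a constant once in about $\sigma^{-1/2}$ rebalancings. In the markets we construct, each rebalancing takes about $1/(\sigma(\sigma+c))$ days.

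THEOREM 2.2. *Let $m\ge3$ and $\beta>0$. There are positive constants $\sigma_0,\mu,C$, depending only on $m$ and $\beta$, such that the following hold for $0<\sigma\le\sigma_0$ and $0\le c\le\sigma_0$.*

*(a) There is a sequential portfolio such that, for all $n$, all $\sigma$-bounded $\boldsymbol x^n$, and all $(\boldsymbol b,l)\in\mathcal P_\beta$,*

$$R(\boldsymbol x^n\mid\boldsymbol b,l)\le Cn\sigma(\sigma+c)+C.$$

*(b) Both statements of Theorem 2.1(b) hold with $\sigma(\sigma+c)$ in place of $\sigma^{3/2}(\sigma+c)$.*

The factor $\sqrt\sigma$ disappears because, with a third stock, prices can move along a face of the band without crossing it.

In the proofs, $C$ and $\mu$ denote large and small positive constants that depend only on $m$ and $\beta$ and may change from line to line. The same dependence is understood in $O(\cdot)$. We take $\sigma_0$ as small as needed.

## 3. PROOF AND CONSTRUCTION OF THE PORTFOLIOS

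*Proof of Theorem 2.1(a).* Measure wealth in units of stock 2. Put $z_t=z_1[t]-z_2[t]$ and $d_t=z_t-z_{t-1}$, so that $|d_t|\le\sigma$. Describe a portfolio by its log odds $v=\ln(w_1/w_2)$, and let $\phi(v)=\ln(1+e^v)$. Then $0<\phi'<1$ and $0<\phi''\le1/4$. Holding for a day moves $v$ to $v+d_t$ and adds $\phi(v+d_t)-\phi(v)$ to the log wealth.

Let $H_1,H_2$ be the values of the two holdings. Selling stock 1 preserves $H_1+e^cH_2$, and buying it preserves $e^cH_1+H_2$. A trade from $v$ to $v'$ therefore lowers the log wealth by

$$L(v,v')=\begin{cases}\int_{v'}^{v}\big(\phi'(s)-\phi'(s-c)\big)\,ds,&v'\le v,\\[3pt] \int_{v}^{v'}\big(\phi'(s+c)-\phi'(s)\big)\,ds,&v'>v.\end{cases}$$

Both integrands lie in $[0,c/4]$. Starting at $v$, holding through a displacement $u$ of $z$, and trading back to $v$ yields

$$F_v(u)=\phi(v+u)-\phi(v)-L(v+u,v)=\phi(v\mp c+u)-\phi(v\mp c),$$

with the upper sign for $u\ge0$. This function is increasing in $u$, and it is 1-Lipschitz in each of $u$ and $v$.

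*The wealth of a band rule.* Let $v=\ln(b_1/b_2)$, and let $v+\tau_+$ and $v-\tau_-$ be the log odds of the weights $b_1+l$ and $b_1-l$. Then $4\beta\le\tau_\pm\le2\ln(1/\beta)$. The rule's *anchor* $a$ is the value of $z$ at its last rebalancing, initially $0$. The rule rebalances when $z-a\ge\tau_+$ (an up move) or $z-a\le-\tau_-$ (a down move).

Define $\theta$ and $G$ by

$$F_v(\tau_+)=\theta\tau_++G,\qquad F_v(-\tau_-)=-\theta\tau_-+G.$$

Then $\theta\in[0,1]$, so $F_v(u)-\theta u$ is 1-Lipschitz in $u$. For $c=0$, strict convexity of $\phi$ makes $G$ positive, uniformly on $\mathcal P_\beta$. Hence $G\ge0$ for $c\le\sigma_0$. Each completed holding period has displacement within $\sigma$ of $\tau_+$ or $-\tau_-$. If the rule rebalances $N$ times by day $n$, it follows that

$$\ln W(\boldsymbol x^n\mid\boldsymbol b,l)\le\theta z_n+N(G+\sigma)+C.\tag{3.1}$$

*The portfolio.* Put $M=\lceil\sigma^{-1/2}\rceil$ and $\delta=2M\sigma$. Put $\kappa=1+\epsilon$, where $\epsilon=C_0\sqrt\sigma\le1$ and $C_0$ is chosen below. Open an account for each triple $(V,T_+,T_-)\in(\sigma\mathbb Z)^3$ that is within $\sigma$, coordinatewise, of the triple $(v,\tau_+,\tau_-)$ of some rule in $\mathcal P_\beta$. Divide the dollar equally among these $O(\sigma^{-3})$ accounts.

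An account counts its *resets*. After $j$ resets, of which $j_+$ were up and $j_-$ down, its reference level is

$$A_j=j_+T_+-j_-T_-+e_j,\qquad e_0=0.$$

It operates as follows.

1. It resets up when $z\ge A_j+T_+-3\delta$, and down when $z\le A_j-T_-+3\delta$.
2. At a reset, $e_{j+1}=e_j$ unless $M$ divides $j+1$. In that case the account splits into three equal parts, which take $e_{j+1}-e_j=-\delta,0,\delta$.
3. At every close it trades to log odds $V+\kappa(z-p)$, where $p$ is the value of $z$ at its latest reset, initially $0$.

At a reset, $z$ is within $3\delta$ of $A_j\pm T_\pm$, and thus within $4\delta$ of $A_{j+1}$. Since $\delta$ is small, after every close

$$-T_-+3\delta<z-A_j<T_+-3\delta.\tag{3.2}$$

The displacement between consecutive resets is within $7\delta$ of $T_+$ or $-T_-$.

Now fix a rule and a sequence $\boldsymbol x^n$, and take an account whose triple is within $\sigma$ of the rule's. A *branch* of this account is a choice of one part at each split.

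LEMMA 3.1. *Some branch makes at least $N$ resets by day $n$.*

*Proof.* Let $a_i$ be the rule's anchor after $i$ rebalancings, of which $i_+$ were up and $i_-$ down. Put

$$E_i=a_i-(i_+T_+-i_-T_-)\quad(i\le N),\qquad E_i=E_N\quad(i>N).$$

Then $E_0=0$ and $|E_{i+1}-E_i|\le2\sigma$. The choice $e_j=\delta\lfloor E_{M\lfloor j/M\rfloor}/\delta\rfloor$ therefore defines a branch, and it satisfies $|e_j-E_j|\le2\delta$.

Suppose that after some close the rule and this branch have the same count $j$. Let $i_+$ and $j_+$ be their respective numbers of up moves. Since the totals agree,

$$a_j-A_j=(i_+-j_+)(T_++T_-)+E_j-e_j.$$

On the other hand, $-\tau_-<z-a_j<\tau_+$ and (3.2) give

$$|a_j-A_j|<T_++T_--3\delta+\sigma.$$

As $\sigma<\delta$, these relations force $i_+=j_+$, and so $|a_j-A_j|\le2\delta$.

If the rule makes an up move on the next day, then $z\ge a_j+\tau_+\ge A_j+T_+-3\delta$, so the branch resets too. The same holds for a down move. Each count grows by at most one per day. Hence the count of the branch never falls below that of the rule. □

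LEMMA 3.2. *There is a $\mu_1>0$, independent of $\epsilon\in(0,1]$, with the following property. Apart from the splits, a branch with $N'$ resets by day $n$ increases its log wealth by at least*

$$\theta z_n+N'(G+\mu_1\epsilon-9\delta)-\frac\epsilon8\sum_{t\le n}|d_t|(|d_t|+2c)-C.$$

*Proof.* For real $r$ and $d$, let $f(s)=\phi(r+sd)-\phi(r)$. Differentiating $f(s)/s$ gives

$$\frac{f(\kappa)}\kappa-f(1)=d^2\int_1^\kappa\frac1{s^2}\int_0^sq\,\phi''(r+qd)\,dq\,ds.\tag{3.3}$$

The right side is at most $\epsilon d^2/8$. It is at least $\mu\epsilon d^2$ when $r$ and $d$ are bounded by $C$.

Put $\Psi(u)=(\phi(V+\kappa u)-\phi(V))/\kappa$, and let $u=z_{t-1}-p$. By (3.3) with $r=V+\kappa u$ and $d=d_t$, the log return on day $t$ is at least

$$\Psi(u+d_t)-\Psi(u)-\epsilon d_t^2/8.$$

The trade from $V+\kappa u+d_t$ to $V+\kappa(u+d_t)$ costs at most $c\epsilon|d_t|/4$. These two losses give the sum in the lemma. On a reset day we also charge the further trade to $V$, which can only overstate the cost.

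The increments of $\Psi$ telescope between resets. Let $\Delta$ be the displacement between two consecutive resets. Then $2\beta\le|\Delta|\le C$, and (3.3) with $r=V$ and $d=\Delta$ gives

$$\Psi(\Delta)-L(V+\kappa\Delta,V)\ge F_V(\Delta)+\epsilon\big(\mu\Delta^2-c|\Delta|/4\big)\ge F_V(\Delta)+\mu_1\epsilon$$

for $c\le\sigma_0$. Finally, $\Delta$ is within $8\delta$ of $\tau_+$ or $-\tau_-$, and $|V-v|\le\sigma$. Thus $F_V(\Delta)\ge\theta\Delta+G-9\delta$. Summing proves the lemma, with the last unfinished period absorbed into $C$. □

The branch of Lemma 3.1 receives at least the fraction $\mu\sigma^3\,3^{-N'/M}$ of the capital. Choose $C_0$ so that

$$\mu_1\epsilon\ge9\delta+(\ln3)/M+\sigma.$$

This is possible because the right side is $O(\sqrt\sigma)$. Since $N'\ge N$ and $G\ge0$, Lemma 3.2 and (3.1) yield

$$R(\boldsymbol x^n\mid\boldsymbol b,l)\le\frac{C_0\sqrt\sigma}8\sum_{t\le n}|d_t|(|d_t|+2c)+3\ln(1/\sigma)+C.$$

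This proves Theorem 2.1(a). □

Parts of an account that agree in $j$, $j_+$, $e_j$, and the day of the last reset behave identically and can be merged. The portfolio thus needs only polynomially many arithmetic operations in $t$ and $1/\sigma$ on day $t$.

*Proof of Theorem 2.2(a).* Put $\boldsymbol\xi_t=\ln\boldsymbol x[t]$, and let $\boldsymbol\Delta$ be the sum of the $\boldsymbol\xi_t$ over one holding period of a band rule. The rule's weights are at least $\beta$ before the last day of the period, so

$$\operatorname{osc}(\boldsymbol\Delta)\le\Lambda:=2\ln(1/\beta)+1.$$

If the period ends in a rebalancing, some weight has moved by at least $\beta$, so $\operatorname{osc}(\boldsymbol\Delta)\ge\beta/2$. The rule's log gain in such a period is at most

$$\ln\sum_jb_je^{\Delta_j}\le\max_j\Delta_j-\mu_0,\qquad\mu_0=\beta(1-e^{-\beta/2}).\tag{3.4}$$

Set $\alpha=\mu_0/(2m\Lambda)$ and $K=2\ln(1/\alpha)/\mu_0$. Let $\mathcal S$ be the set of portfolios whose weights are all at least $\alpha$, and let $D$ denote relative entropy. Our portfolio holds $\boldsymbol p_t$ on day $t$, where $\boldsymbol p_1$ is uniform and

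$$\boldsymbol p_{t+1}=\arg\max_{\boldsymbol p\in\mathcal S}\ \{K\boldsymbol p^T\boldsymbol\xi_t-D(\boldsymbol p\,\|\,\boldsymbol p_t)\}.$$

For every $\boldsymbol q\in\mathcal S$, first-order optimality gives

$$K(\boldsymbol q-\boldsymbol p_{t+1})^T\boldsymbol\xi_t\le D(\boldsymbol q\|\boldsymbol p_t)-D(\boldsymbol q\|\boldsymbol p_{t+1})-D(\boldsymbol p_{t+1}\|\boldsymbol p_t).$$

Taking $\boldsymbol q=\boldsymbol p_t$ and using Pinsker's inequality shows that $\|\boldsymbol p_{t+1}-\boldsymbol p_t\|_1\le K\sigma/2$. Also $D(\boldsymbol q\|\boldsymbol p_t)\le\ln(1/\alpha)$. Hence, over any interval $I$ of days,

$$\sum_{t\in I}(\boldsymbol q-\boldsymbol p_t)^T\boldsymbol\xi_t\le\frac{\mu_0}2+\frac{K\sigma^2|I|}4.$$

Let $I$ be a holding period of the rule. Let $\boldsymbol q$ put weight $\alpha$ on every stock except the best one on $I$, so that $\boldsymbol q^T\boldsymbol\Delta\ge\max_j\Delta_j-\mu_0/2$. By Jensen's inequality, our log return on day $t$ before costs is at least $\boldsymbol p_t^T\boldsymbol\xi_t$. Our daily turnover is $O(\sigma)$, which costs $O(c\sigma)$. Our log gain on $I$ is therefore at least

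$$\max_j\Delta_j-\mu_0-C\sigma(\sigma+c)|I|.$$

Compare this with (3.4) and sum over the holding periods. The last, unfinished period adds at most $\mu_0$. □

## 4. PROOF AND CONSTRUCTION OF THE MARKETS

We generate random prices together with *shadow log prices* $\boldsymbol y[t]$. These satisfy $\boldsymbol y[0]=\boldsymbol 0$ and $\operatorname{osc}(\boldsymbol y[t]-\boldsymbol z[t])\le c$, and each $e^{y_j[t]}$ is a martingale. Let $X$ be the value of an investor's shares at the prices $e^{y_j}$.

Selling one dollar of stock $i$ to buy stock $j$ changes $X$ by

$$e^{y_j-z_j-c}-e^{y_i-z_i}\le0.$$

We call the trade *fair* if equality holds. The shadow value $\hat X$ of any sequential portfolio is thus a nonnegative supermartingale. The shadow value of a rule that makes only fair trades is a martingale. Moreover, $\ln(W/\hat W)\ge\ln(X/\hat X)-c$.

Fix $\boldsymbol b$. In each construction we call certain states of the market *ready* for a nondegenerate interval $J$ of tolerances. In a ready state all rules in $J$ have had identical histories, and we write $X(J)$ for their common shadow value. The initial state is ready for $[l_1,l_2]$, and readiness passes to nondegenerate subintervals.

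LEMMA 4.1. *Let $0<g\le1/2$ and $B\ge1$. Suppose that every state ready for $J$ has a random $\sigma$-bounded continuation as above, called a block, with the following properties. It has almost surely finite length $T$, it ends in a state ready for a random subinterval $J'\subset J$, and*

$$\mathbb E\Big[\frac{X_T(J')}{X_0(J)}\,\mathbf 1\{T\le B\}\Big]\ge1+g.\tag{4.1}$$

*Then both statements of Theorem 2.1(b) hold with the rate $\ln(1+g)/B$ in place of $\mu\sigma^{3/2}(\sigma+c)$.*

*Proof.* We may assume $\hat X_0>0$. Optional stopping gives $\mathbb E[\hat X_T/\hat X_0]\le1$. By (4.1), some realization has $T\le B$ and multiplies $X/\hat X$ by at least $1+g$. Select it and repeat.

After $\lfloor n/B\rfloor$ blocks, keep all prices constant until day $n$. The regret is then at least $\lfloor n/B\rfloor\ln(1+g)-c$, which gives the first statement.

For the second, continue forever, choosing the nested intervals closed, and take $l$ in their intersection. Within a block, the regret can fall below its value at the start of the block by at most $O(B)$. □

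Put $h=\max(c,\sigma/2)$. In the next lemma only stock 1 moves, $y_j=z_j$ for $j\ge2$, and we abbreviate $z=z_1$ and $y=y_1$.

LEMMA 4.2. *Let $|y-z|\le c$. Let $z_-<z_+$ be levels with $z_+-z_-\le C$, put $y_\pm=z_\pm\mp c$, and suppose that*

$$y_-+\sigma/4\le y\le y_+-\sigma/4.$$

*There is a random $\sigma$-bounded continuation, called an exit move, with these properties.*

1. *It ends with $(z,y)$ equal to $(z_+,y_+)$ or $(z_-,y_-)$.*
2. *Before its last day, $z_-+\sigma/4\le z\le z_+-\sigma/4$.*
3. *Its expected length is $O(1/(\sigma h))$.*
4. *The probability of ending at $z_\pm$ is within constant factors of $|y-y_\mp|/(y_+-y_-)$, where $y$ is the starting value.*

*Proof.* To *walk* $z$ means to move it monotonically by at most $\sigma$ per day while $y$ stays fixed. First walk $z$ to $y$. Then let $y$ jump repeatedly, up or down, with the probabilities that make $e^y$ a martingale. An up jump goes to $y_+$ if $y_+-y\le h$, and to $y+h/2$ otherwise. Down jumps are symmetric. The jumps stop at $y_\pm$, and optional stopping gives property 4.

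Every nonterminal value reached by a jump is more than $h/2\ge\sigma/4$ away from both ends. From the second jump on, both possible jumps therefore have size at least $h/2$. Summing the conditional variances of the bounded martingale $e^{y-y_-}$ shows that the expected number of jumps is $O(h^{-2})$.

On the day of a nonterminal jump, move $z$ toward the new $y$ by $\sigma$, or all the way if it is closer. The remaining gap is at most $(h-\sigma)_+\le c$. Walk $z$ to $y$ before the next jump.

For a jump to $y_+$ there are two cases.

- If $c<\sigma/8$, move $z$ to $z_+$ on the same day. This move has size at most $h+c\le\sigma$.
- If $c\ge\sigma/8$, move $z$ on that day to $\max(z,y_+-c)$, which is a move of at most $\sigma/2$. Then walk it to $z_+-\sigma/4$, and on a final day move it to $z_+$.

A jump to $y_-$ is treated symmetrically. Throughout, $|y-z|\le c$ and property 2 holds. Each jump takes $O(h/\sigma)$ days, which gives property 3. □

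At the upper end of an exit move it is fair to sell stock 1 for other stocks. At the lower end it is fair to buy stock 1 with other stocks.

Both constructions below start each block in the same way. Let $l^*$ be the midpoint of $J$. Shrink $J$ around $l^*$ until the log odds of $b_1\pm l$ differ from those of $b_1\pm l^*$ by less than $\eta=\sigma/32$ for all $l\in J$. Divide $J$ into group I, where $l\le l^*$, and group II, where $l>l^*$. Denote the groups' shadow values by $X^{\mathrm I}$ and $X^{\mathrm{II}}$, normalized to equal one at the start of the block.

*Proof of Theorem 2.1(b).* Keep the price of stock 2 fixed. Call a state ready for $J$ if the rules in $J$ have identical histories and their anchor $a$ satisfies $|z-a|\le\beta$. Let $\tau_\pm$ be the thresholds of $l^*$. Put

$$M=\lceil\sigma^{-1/2}\rceil,\qquad D_j=(j+2)\sigma/8.$$

A block consists of rounds $j=0,\dots,M$, unless it ends earlier. Each round has two exit moves.

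*First move.* In round 0 use the levels $z_\pm=a\pm\tau_\pm$. Group I rebalances on the last day, and group II does not.

At the start of a round $j\ge1$, the two groups will have anchors $a'$ and $a''=a'+D_{j-1}$, with $z$ at one of them. Use the levels

$$z_+=a'+\tau_++\eta,\qquad z_-=a''-\tau_--\eta.$$

By property 2, no rule rebalances before the last day. Since $D_{j-1}\ge\sigma/4>2\eta$, exactly one group rebalances on the last day. It is the group anchored at $a'$ if the move ends at $z_+$, and the group anchored at $a''$ otherwise.

In every round, call the group that has just rebalanced the *leader*, and let $z^\circ$ be the current value of $z$.

*Second move.* Suppose the first move ended at its upper level; the other case is symmetric. Use the levels

$$z_+=z^\circ+D_j,\qquad z_-=z^\circ-\beta.$$

Lemma 4.2 applies because $y=z^\circ-c$ and $D_j\ge\sigma/4$. The leader does not trade during this move.

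The other group rebalances only if the move ends at $z_+$, and then on the last day. For $j=0$, this holds because $z\le z^\circ=a+\tau_+$ before the last day. For $j\ge1$, it holds because $z_+=a''+\tau_++\eta+\sigma/8$, while before the last day

$$z\le z_+-\sigma/4<a''+\tau_+-\eta.$$

If the move ends at $z_+$, the anchors now differ by $D_j$ and the round is complete. If it ends at $z_-$, we say that an *escape* has occurred. We then end the block and keep the leader as $J'$. If all rounds are completed, we keep group I. In both cases the final state is ready, since $D_M=O(\sqrt\sigma)\le\beta$.

*The gain at an escape.* In completed rounds the two groups rebalance in the same direction, and their displacements differ by at most $\sigma/4$. Since $F_v$ is 1-Lipschitz, their log wealths at their latest rebalancings differ by $O(M\sigma)$. Their anchors also differ by $O(M\sigma)$. Just before the leader trades, the two groups' holdings of each stock therefore agree within a factor $1+O(\sqrt\sigma)$.

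The leader's trade is fair and leaves it with weight $b_1$ in stock 1. The other group has weight $b_1\pm l^*+O(\sqrt\sigma)$, with the upper sign if the first move ended at its upper level. In an escape, $y$ then moves by $\mp(\beta-2c)$. The final ratio of the leader's shadow value to that of the other group is

$$\frac{1+b_1(e^{\mp\beta}-1)}{1+(b_1\pm l^*)(e^{\mp\beta}-1)}+O(c+\sqrt\sigma),\tag{4.2}$$

which lies in $[1+\mu,C]$.

*The probability of an escape.* Every trade of group I is fair, so $X^{\mathrm I}$ is a martingale, and it is bounded on the block. Let $\mathbb P'$ be the law with density $X^{\mathrm I}_T$. During one exit move, $X^{\mathrm I}$ changes by a factor between $1/C$ and $C$. Properties 3 and 4 therefore also hold under $\mathbb P'$, conditionally on the past.

The second move of round $j$ ends in an escape with conditional probability between $\mu D_j$ and $CD_j$. Since $\sum_{j\le M}D_j=O(1)$, every round is reached with probability at least $\mu$. In each round $j\ge1$, both ends of the first move have conditional probability at least $\mu$. Hence group II is the leader with conditional probability at least $\mu$. It follows that

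$$\mathbb P'(\text{an escape occurs with group II as leader})\ge\mu\sum_{j=1}^MD_j\ge\mu/16.$$

Let $Y$ be the final shadow value of the kept group, divided by $X^{\mathrm I}_T$. On the event just considered, $Y\in[1+\mu,C]$ by (4.2). Otherwise $Y=1$. Thus $\mathbb E'Y\ge1+2g$ for a constant $g\in(0,1/2]$.

Also $\mathbb E'T\le CM/(\sigma h)$. By Markov's inequality, taking $B$ to be a large constant multiple of $M/(\sigma h)$ gives

$$\mathbb E'[Y\,\mathbf 1\{T\le B\}]\ge1+g.$$

This is (4.1). Since $1/B\ge\mu\sigma^{3/2}(\sigma+c)$, Lemma 4.1 completes the proof. □

*Proof of Theorem 2.2(b).* Call a state ready for $J$ if the rules in $J$ have identical histories and weights exactly $\boldsymbol b$, and $y_j=z_j$ for $j\ge2$.

For $j\ge2$, put $\bar w_j=w_j/(1-w_1)$, and define $\bar b_j$ in the same way. Call $\max_{j\ge2}|\bar w_j-\bar b_j|$ the *tilt* of $\boldsymbol w$. Moving the price of stock 1 does not change the tilt. Because $m\ge3$, we have $\beta\le\bar b_j\le1-\beta$. Moreover,

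$$w_j-b_j=-(w_1-b_1)\bar b_j+(1-w_1)(\bar w_j-\bar b_j).$$

Suppose the tilt is at most $\beta^2/4$ and $|w_1-b_1|\le l^*+\sigma$. The identity then has two consequences.

- We have $|w_j-b_j|<l^*-\sigma$ for $j\ge2$. Only stock 1 can trigger a rule in $J$.
- When stock 1 triggers a rule, each $w_j-b_j$ with $j\ge2$ has magnitude at least $\beta^2/2$ and sign opposite to that of $w_1-b_1$. For small $c$, all other stocks are therefore traded in the direction opposite to stock 1.

In particular, a rebalancing caused by reaching the end of an exit move is fair.

We need one more kind of move. Fix a small constant $s>0$. A *sideways move* for a given group first walks $z_1$ to $y_1$. Let $H_2,H_3$ be the group's holdings of stocks 2 and 3 at that point, and let $W$ be its wealth. The move then changes the prices of these two stocks along the line on which the holdings are worth

$$H_2+uW\quad\text{and}\quad H_3-uW,\qquad|u|\le s.$$

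The shadow value of $u$ performs a symmetric random walk from $0$ until it reaches $\pm s$. Its step divides $s$ and is a small constant multiple of $h$, up to rounding. The actual value of $u$ follows it along the same line at a speed that is a small constant multiple of $\sigma$, as in Lemma 4.2.

Since $H_2,H_3\ge\beta W$, the log prices are $O(1)$-Lipschitz in $u$ for $s\le\beta/2$. The move is therefore $\sigma$-bounded, keeps $\operatorname{osc}(\boldsymbol y-\boldsymbol z)\le c$, and has expected length $O(1/(\sigma h))$. The shadow prices are affine in $u$ and hence are martingales. Along the line, the group's wealth and its weight in stock 1 stay constant.

A block consists of four moves. All tilts in it are $O(s)$, and we choose $s$ so that they are at most $\beta^2/4$.

1. Make a sideways move for the common holdings of the two groups. No rule trades. Afterwards, $\bar w_2-\bar b_2$ and $\bar w_3-\bar b_3$ have opposite signs and magnitudes at least $s$.

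2. Make an exit move to the two levels at which $w_1=b_1\pm l^*$. Group I rebalances fairly and group II does not trade, so $X^{\mathrm I}=X^{\mathrm{II}}$.

3. Make a sideways move for group II. Its initial walk can only move that group's $w_1$ toward $b_1$, and $w_1$ is constant afterwards. Group I has $w_1=b_1+O(s+c)$. Thus neither group trades. Keep the group with the larger shadow value at the end of this move.

4. Make an exit move that rebalances the kept group. For group I, use the levels at which its $w_1$ equals $b_1\pm l^*$. For group II, use the levels $\sigma/4$ beyond those at which its $w_1$ equals $b_1\pm l^*$. Lemma 4.2 applies in both cases. All kept rules rebalance fairly on the last day and not before, so the final state is ready.

In move 3, $X^{\mathrm{II}}$ does not change, whereas $X^{\mathrm I}$ changes by the relative amount

$$\pm s\left(\frac{H_2^{\mathrm I}}{H_2^{\mathrm{II}}}-\frac{H_3^{\mathrm I}}{H_3^{\mathrm{II}}}\right),$$

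each sign having probability $1/2$. The two ratios equal $\bar b_2/\bar w_2$ and $\bar b_3/\bar w_3$ times a common factor that is at least $\beta$, where $\bar w_2,\bar w_3$ are the values after move 1. The relative change therefore has magnitude at least $\beta s^2$.

The shadow value of the kept group is a martingale during moves 1, 2, and 4. Its final expectation is thus at least $1+\beta s^2/2$. It is also bounded by $C$, and $\mathbb ET\le C/(\sigma h)$. Markov's inequality gives (4.1) with $g=\beta s^2/4$ and $B=O(1/(\sigma h))$. Lemma 4.1 completes the proof. □

## 5. CONCLUSION

No long-only sequential portfolio is universal for tolerance band rules. For small $\sigma$ and $c$, and bands in $\mathcal P_\beta$, the minimax loss of growth rate is of order $\sigma^{3/2}(\sigma+c)$ with two stocks and $\sigma(\sigma+c)$ with three or more. The difference has a structural explanation. With two stocks, equal rebalancing counts force nearly equal anchors, so an account that trades slightly early never falls behind. With a third stock, a market can separate two arbitrarily close rules by moving along a face of the band.

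The results have three limits. We have not determined the leading constants or their dependence on $m$ and $\beta$. For $m\ge3$, our lower bound uses the flat faces of the band and does not cover Euclidean no-trade zones. Finally, the lower bounds use prices of unbounded precision, as the individual sequence model permits. If the log price ratio of two stocks is restricted to a fixed lattice, a given target has only finitely many distinct rules in $\mathcal P_\beta$, and dividing the capital among them gives bounded regret.
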